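# On least-squares thresholds of pairwise separable clusterings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least-squares thresholds, introduced by Borgwardt, measure how many points of a clustering must be treated as outliers before a power diagram separates the rest. We ask how large they can be in a fixed dimension when every two clusters are already separated by a hyperplane and the sites are free.

For $k$ clusters of equal size in the plane, some power diagram always retains a fraction $\Omega(1/\log\log k)$ of the points. In $\mathbb R^3$, the best fraction can be as small as $k^{-1/4+o(1)}$. In every fixed dimension $d$, the worst case lies between $k^{-1+1/(2d)-o(1)}$ and $k^{-1+3/\lfloor\sqrt{d+1}\rfloor+o(1)}$. So for every $\eta>0$ there is a fixed dimension in which the best power diagram may retain only $O(k^\eta)$ times as many points as a single cluster contains. The main tool is a hierarchy of box covers adapted to an arbitrary power diagram.

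## 1 Introduction

A simple test of whether a clustered data set is linearly structured is to look for a separating hyperplane for each pair of clusters. A more demanding test is to look for one power diagram that has each cluster in its own cell. The second test is the relevant one for balanced least-squares assignments [2], and for classifiers that select the largest of $k$ affine scores.

This paper studies how badly a clustering that passes the first test can fail the second.

### 1.1 Motivation and state of the art

Consider $k$ sales districts with equally many customers and pairwise disjoint convex hulls. We would like to describe them by one site and one weight per district, and are willing to list some customers as exceptions. How long can this list have to be?

In his paper on soft power diagrams, Borgwardt [3] points out that pairwise separability does not imply the existence of a separating power diagram. He also introduces **least-squares thresholds** to quantify how far a clustering is from having one. Our question applies this measure to that observation.

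The closest comparison of classifiers is due to Daniely, Sabato and Shalev-Shwartz [5]. They show that power diagrams can simulate trees of hyperplanes, and that all-pairs classifiers are strictly more expressive than power diagrams. We are not aware of earlier bounds on the loss for pairwise separable data in a fixed dimension.

In discrete geometry, related questions concern successive hyperplane cuts. Pach and Tardos [13] show that in the plane such cuts may separate only a polynomially small fraction of a family of disjoint convex sets, if the sets must stay intact. We allow parts of clusters to be retained, which changes the answer considerably. Binary space partitions do allow fragments. For $k$ disjoint segments in the plane their worst-case size is $\Theta(k\log k/\log\log k)$ [14]. Keeping the heaviest fragment of each segment then guarantees a fraction of order $\log\log k/\log k$.

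Power diagrams need not arise from successive cuts, so obstructions to such cuts do not carry over to them. This is why we need a new tool.

### 1.2 Results and outline

Let $\rho_d(k)$ be the fraction of points that can always be retained. The table summarizes our results, omitting constant and logarithmic factors in the last two rows.

| dimension | lower bound on $\rho_d(k)$ | upper bound on $\rho_d(k)$ |
|---|---|---|
| $2$ | $1/(10+10\log\log 2k)$ | – |
| $3$ | $k^{-5/6}$ | $k^{-1/4}$ |
| fixed $d$ | $k^{-1+1/(2d)}$ | $k^{-1+3/\lfloor\sqrt{d+1}\rfloor}$ |

Thus a polynomial loss first occurs in dimension three. Its exponent stays below the trivial value $1$ in each fixed dimension, and tends to $1$ as the dimension grows.

Chapter 2 provides terminology and constructs the box covers (Lemma 2). Chapter 3 proves our main result, the upper bounds (Theorem 1). Chapter 4 constructs power diagrams that give the lower bounds (Theorems 2 and 3).

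## 2 Power diagrams and retained points

Let $\mathcal C=(C_1,\dots,C_k)$, $k\ge2$, be a partition of $n$ points of $\mathbb R^d$ into clusters. It is **pairwise separable** if the convex hulls of the clusters are pairwise disjoint. Logarithms are to base 2. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\lesssim$ depend only on $d$.

### 2.1 Retained points

Given distinct **sites** $s_1,\dots,s_k\in\mathbb R^d$ and numbers $\gamma_i$, let $f_i(x):=s_i^Tx-\gamma_i$. As in [3], the **power diagram** $P$ has the cells
$$P_i:=\{x\in\mathbb R^d: f_i(x)\ge f_l(x)\text{ for all }l\}.$$
We permit cells with empty interior. Note that $\operatorname{int}(P_i)$ is the set where $f_i$ is strictly largest.

**Definition 1 (Retention).** A point $x\in C_i$ is **retained** by $P$ if $x\in\operatorname{int}(P_i)$. Let $\rho(\mathcal C)$ be the largest fraction of points retained by a power diagram. Let $\rho_d(k)$ be the infimum of $\rho(\mathcal C)$ over all pairwise separable clusterings in $\mathbb R^d$ with $k$ clusters of equal size.

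Strict inequalities survive small perturbations, so distinctness of the sites is no restriction here. Restricting the $f_i$ to a subspace shows that $\rho_d(k)$ is non-increasing in $d$.

Call a partition of a finite set **strictly separable** if there are affine functions, one per class, each of which is strictly largest on its class. This property survives deleting points or classes and adding empty classes. It also survives refinement, by the argument behind the simulation of trees in [5].

**Lemma 1.** *If $(Y_a)_a$ is strictly separable, and each $Y_a$ has a strictly separable partition $(Y_{ab})_b$, then $(Y_{ab})_{a,b}$ is strictly separable.*

*Proof.* If $f_a$ and $f_{ab}$ are the given functions, use $Mf_a+f_{ab}$ for large $M$. ∎

### 2.2 Box covers of a power diagram

A **box** is a closed, full-dimensional parallelepiped of any shape and orientation. We now pass gradually from a coarse cover of a ball to one that resolves a given power diagram.

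The construction uses a variant of Macbeath regions, whose stability goes back to Ewald, Larman and Rogers [7], and the usual covering argument for slowly varying norms [9, §1.4]. Hierarchies of Macbeath regions are used for polytope approximation in [1].

**Lemma 2.** *Let $P$ be a power diagram and $U\subset\mathbb R^d$ a closed ball centered at the origin. There are finite families $\mathcal B_0,\mathcal B_1,\dots$ of boxes, each covering $U$, with the following properties.*

*(a) $|\mathcal B_0|=O(1)$, and each box of $\mathcal B_h$ meets $O(1)$ boxes of $\mathcal B_{h'}$ whenever $|h-h'|\le1$.*

*(b) Each box of $\mathcal B_h$ has volume at most $2^{-h}\operatorname{vol}U$ or lies in the interior of a cell.*

*(c) Let $x,y\in U$ and $0<c\le\frac12$. If $x-c(y-x)$ and $y+c(y-x)$ lie in a common closed cell, then the segment $[x,y]$ meets $O(1/c)$ boxes of each $\mathcal B_h$.*

*Proof.* Let $f:=\max_i f_i$. For $z\in\mathbb R^d$ and $\delta\ge0$, put
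$$E(z,\delta):=\{u\in U: f(z+u)+f(z-u)-2f(z)\le\delta\}.$$
This set is compact, convex and symmetric. By convexity, $E(z,\delta)\subset E(z,\theta\delta)\subset\theta E(z,\delta)$ for $\theta\ge1$. Also $E(z,0)=\bigcap_{\delta>0}E(z,\delta)$. So the volume is continuous in $\delta\ge 0$, and it equals $\operatorname{vol}U$ for large $\delta$.

*Stability.* Subtract from $f$ a supporting affine function at $z$. The result $g$ is nonnegative, has the same second differences as $f$, and is at most $\delta$ on $z+E(z,\delta)$. In particular, $f$ is affine on $z+E(z,0)$.

Let $z'\in z+\frac12E(z,\delta)$ and $u\in E(z,\delta)$. Then $g(z'\pm u/2)\le\delta$, so $u/2\in E(z',2\delta)$. Hence $E(z,\delta)\subset4E(z',\delta)$. If even $z'\in z+\frac18E(z,\delta)$, this inclusion lets us exchange $z$ and $z'$, and we obtain
$$\tfrac14E(z,\delta)\subset E(z',\delta)\subset4E(z,\delta).\tag{1}$$

*Normalizing the volume.* Let $v_h:=2^{-h}\operatorname{vol}U$. Let $\delta_h(z)$ be the least $\delta\ge0$ with $\operatorname{vol}E(z,\delta)\ge v_h$, and put $E_h(z):=E(z,\delta_h(z))$. Its volume equals $v_h$ unless $\delta_h(z)=0$.

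Write $E\approx E'$ if each body lies in an $O(1)$-dilate of the other. By John's theorem, this holds for nested symmetric convex bodies with volume ratio $O(1)$. We claim that
$$E_{h+1}(z)\approx E_h(z),\qquad E_h(z')\approx E_h(z)\quad\text{for }z'\in z+\tfrac18E_h(z).\tag{2}$$
The first pair is nested with volume ratio at most 2. For the second, let $\delta:=\delta_h(z)$ and $\delta':=\delta_h(z')$, and use (1):

- If $\delta'<\delta$, then $v_h\le\operatorname{vol}E_h(z')\le\operatorname{vol}E(z',\delta)\le4^dv_h$.
- If $\delta'>\delta$, then $4^{-d}v_h\le\operatorname{vol}E(z',\delta)\le\operatorname{vol}E_h(z')=v_h$.

In both cases, and trivially if $\delta'=\delta$, we get $E_h(z')\approx E(z',\delta)\approx E_h(z)$.

*The covers.* Fix a small constant $\kappa>0$. Choose a maximal set $Z_h\subset U$ for which the bodies $z+\kappa E_h(z)$ are pairwise disjoint. It is finite, by volume. By maximality and (2), applied at a common point of two bodies, the sets $z+A\kappa E_h(z)$ with $z\in Z_h$ cover $U$. Here $A$ depends only on $d$.

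A symmetric convex body $E$ lies in a centered box contained in $dE$. For small enough $\kappa$, we can therefore choose boxes with
$$z+A\kappa E_h(z)\subset B_z\subset z+\tfrac18E_h(z).$$
Let $\mathcal B_h:=\{B_z:z\in Z_h\}$.

Let $|h-h'|\le1$ and $w\in\mathbb R^d$. If $B_z\in\mathcal B_{h'}$ meets $w+\frac18E_h(w)$, then (2) at a common point gives $E_{h'}(z)\approx E_h(w)$. The corresponding bodies $z+\kappa E_{h'}(z)$ are disjoint, have volume $\Omega(\operatorname{vol}E_h(w))$, and lie in $w+O(1)E_h(w)$. Thus
$$w+\tfrac18E_h(w)\text{ meets }O(1)\text{ boxes of }\mathcal B_{h'}.\tag{3}$$

Together with $E_0(z)=U$, this proves (a). For (b), either $\operatorname{vol}E_h(z)=v_h$, or $f$ is affine on the neighborhood $z+E_h(z)$ of $B_z$. In (c), every $w\in[x,y]$ satisfies $c(y-x)\in E(w,0)\subset E_h(w)$. So the segment is covered by $O(1/c)$ of the sets in (3). ∎

## 3 Clusterings of large threshold

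We first construct probability measures $\mu_1,\dots,\mu_k$ on pairwise disjoint flats, and later sample the clusters from them. The idea is that a power diagram which retains much mass must, at some level of Lemma 2, have small boxes that hold a lot of mass from each of several clusters. Random flats exclude such boxes.

### 3.1 Two random constructions

Generic flats are disjoint only if their dimension is below $d/2$. To get past this limit, our second construction uses products of two hyperplanes and adds bilinear coordinates. We treat both constructions together, using integers $1\le j<m$, a number $b$ of blocks, and a map $\phi:(\mathbb R^m)^b\to\mathbb R^d$.

- **Case I.** $b=1$, $d=m=2j+1$, and $\phi$ is the identity.
- **Case II.** $b=2$, $j=m-1$, $d=(m+1)^2-1$, and $\phi(y,y'):=(y,y',y\otimes y')$.

In both cases $\alpha:=\frac{j+1}{m+1}\ge\frac12$. Let $\lambda$ be the image under $\phi$ of Lebesgue measure on $[0,m]^{mb}$. Let $U$ be a ball about the origin, of radius $O(1)$, that contains the unit neighborhood of the support of $\lambda$.

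A **random flat** is a map $[0,1]^j\to[0,m]^m$ of the form $x\mapsto(x,Ax+a)$, where all entries of $A$ and $a$ are independent and uniform in $[0,1]$. For each $i\le k$, draw $b$ independent random flats and compose their product with $\phi$. This gives a map $\psi_i^0:([0,1]^j)^b\to\mathbb R^d$ that is affine in each block. Let $\mu_i^0$ be the image of the uniform measure under $\psi_i^0$.

For $i\ne l$, the direction spaces of the affine hulls of the supports of $\mu_i^0$ and $\mu_l^0$ do not span $\mathbb R^d$. In Case I this follows from $2j<d$. In Case II, let $\ell_i(y)=0$ and $\ell_i'(y')=0$ be the equations of the two hyperplanes drawn for $i$. Then $\ell_i(y)\ell'_l(y')$ is a nonconstant affine function of $\phi(y,y')$ that vanishes on both supports.

Consequently, generic translations of length at most $k^{-12}$ make the $k$ affine hulls pairwise disjoint. Let $\psi_i$ and $\mu_i$ be the translated maps and measures.

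We use the following estimate, due to Oberlin and Stein [12] for hyperplanes and to Christ [4] in general.

**Proposition 1.** *Let $Tg(F)$ be the integral of a function $g$ over the affine $j$-flat $F\subset\mathbb R^m$. With respect to the invariant measure on $j$-flats,*
$$\|Tg\|_{m+1}\lesssim\|g\|_{(m+1)/(j+1)}.$$

The distribution of a random flat has bounded density with respect to the invariant measure, and surface measure on the flat dominates $dx$. Moreover, an $L^p\to L^q$ bound for $T$ with $p\le q$ gives one for $T\otimes T$: apply it in one block, exchange the norms by Minkowski's integral inequality, and apply it in the other block. Taking indicator functions, we get in both cases
$$\mathbb E\big[\mu_i^0(B)^{m+1}\big]\lesssim\lambda(B)^{j+1}\quad\text{for all Borel sets }B\subset\mathbb R^d.\tag{4}$$

We also need that
$$\lambda(W)\lesssim\sqrt w\quad\text{for every slab }W\text{ of width }w.\tag{5}$$
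To see this, compose the unit normal of $W$ with $\phi$. The resulting polynomial $p$ has degree at most two and is affine in each variable. Some nonconstant monomial has a coefficient of absolute value at least $d^{-1/2}$. Choose a variable $\xi$ of this monomial and write $p=\xi p_1+p_2$, with $p_1,p_2$ independent of $\xi$. The affine function $p_1$ has a coefficient of absolute value at least $d^{-1/2}$, so $|p_1|\le\sqrt w$ only on a set of measure $O(\sqrt w)$. Elsewhere the slab confines $\xi$ to an interval of length at most $\sqrt w$.

**Lemma 3.** *The flats can be chosen so that for every box $B$, all but $O(\log k)$ indices $i$ satisfy*
$$\mu_i(B)\lesssim k^{1/(m+1)}\big(\lambda(B)+k^{-6}\big)^{\alpha}.\tag{6}$$

*Proof.* Put $w:=k^{-12}$. Consider the halfspaces whose unit normal lies in a fixed $w$-net of the sphere and whose offset is a multiple of $w$ of size $O(1)$. Let $\mathcal N$ consist of all intersections of at most $2d$ of them. Then $|\mathcal N|\le k^{O(1)}$.

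Let $B$ be a box meeting $U$. Omit its defining inequalities that hold on all of $U$, and round the others outwards. This gives $B'\in\mathcal N$ that contains all points of $U$ within distance $w$ of $B$, and for which $(B'\setminus B)\cap U$ lies in $2d$ slabs of width $O(w)$. By (5),
$$\mu_i(B)\le\mu_i^0(B'),\qquad\lambda(B')\le\lambda(B)+O(k^{-6}).$$

Now fix $B'\in\mathcal N$, and let $A_0$ be the constant in (4). By Markov's inequality, each of the $k$ independent events
$$\mu_i^0(B')^{m+1}>A_0k\,\lambda(B')^{j+1}$$
has probability at most $1/k$. The probability that at least $q$ of them occur is at most $\binom kqk^{-q}\le1/q!$. For a suitable $q=O(\log k)$, this is less than $1/|\mathcal N|$. A union bound proves the claim. ∎

Fix such flats. The indices that violate (6) are called **exceptional** for $B$.

### 3.2 Bounding the number of boxes

Fix an arbitrary power diagram $P$, and take the covers of Lemma 2. The next step uses that $\psi_i$ is affine in each block.

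**Lemma 4.** *If $r_i:=\mu_i(P_i)\ge1/k$, there is a Borel set $S_i\subset P_i\cap U$ with $\mu_i(S_i)\ge r_i/4$ that meets only $O(k^{b-1})$ boxes of each $\mathcal B_h$.*

*Proof.* Put $c:=1/(4j(j+1))$. Call a point $x$ of a convex set $D\subset\mathbb R^j$ **central** if $x+c(D-D)\subset D$. If $D$ is a convex body with centroid $0$, then $-D\subset jD$. So all points of $(1-(j+1)c)D$ are central, and they make up at least $3/4$ of the volume of $D$.

The set $K:=\psi_i^{-1}(P_i)$ has measure $r_i$. Its **fibers**, obtained by letting just one block vary, are convex. By Fubini's theorem, the set $K'$ of points that are central in all their $b$ fibers has measure at least $r_i/2$.

Join two boxes of $\mathcal B_h$ if they intersect. This graph has bounded degree by Lemma 2(a). If two points of $K'$ lie in a common fiber, Lemma 2(c) applies to their images under $\psi_i$. The $O(1)$ boxes meeting the segment between these images cover it, so they form a connected subgraph. Hence a subset of $K'$ has an image meeting $O(1)$ boxes whenever any two of its points are linked by at most three such moves within $K'$. We call such a subset a **patch**.

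For $b=1$, the set $K'$ is a patch, and we are done.

For $b=2$, let $K''\subset K'$ have measure $|K''|\ge r_i/4$. For $x_0'\in[0,1]^j$, the set
$$\{(x,x')\in K'':(x,x_0')\in K''\}$$
is a patch. Its measure, averaged over $x_0'$, equals
$$\int|\{x':(x,x')\in K''\}|^2\,dx\ \ge\ |K''|^2\ \ge\ r_i^2/16.$$
Starting from $K'$, remove patches of measure at least $r_i^2/16$ until less than $r_i/4$ remains. This takes at most $16/r_i\le16k$ steps. Let $S_i$ be the image of the removed patches. All sets used are semialgebraic, hence Borel. ∎

### 3.3 Bounding the number of retained points

We are ready for our main result. It holds even if points on the boundary of their cell are counted.

**Theorem 1.** *Let either*

- *$d=2j+1$ with $j\ge1$, and $\beta:=\frac{j}{2j+2}$, or*
- *$d=(m+1)^2-1$ with $m\ge2$, and $\beta:=1-\frac3{m+1}$.*

*For every $k\ge2$ there is a pairwise separable clustering in $\mathbb R^d$ with $k$ clusters of equal size such that every power diagram satisfies*
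$$\frac1n\sum_{i=1}^k|C_i\cap P_i|\lesssim k^{-\beta}\log^5k.$$

*Proof.* We first show that every power diagram satisfies
$$\sum_{i=1}^k\mu_i(P_i)\lesssim k^{1-\beta}\log^5k.\tag{7}$$
Let $\nu_i$ be the restriction of $\mu_i$ to $S_i$ if $r_i\ge1/k$, and let $\nu_i:=0$ otherwise. Let $\nu:=\sum_i\nu_i$ have total mass $R$. The left side of (7) is at most $4R+1$.

For each $h$, fix a Borel partition of $U$ with one part $Q\subset B_Q$ for each box $B_Q\in\mathcal B_h$. By Lemma 4, at every level
$$\text{there are }O(k^b)\text{ pairs }(i,Q)\text{ with }\nu_i(Q)>0.\tag{8}$$

Put $L:=\lceil12d\log k\rceil$ and $\Lambda:=M\log k$, where $M$ is a sufficiently large constant. We may assume $R>\Lambda^3$, since otherwise (7) holds.

Draw a pair $(i,z)$ with distribution $\nu_i(dz)/R$. Let $Q_h$ be the part of level $h$ containing $z$, and let
$$p_h:=\nu_i(Q_h)/\nu(Q_h)$$
be the **share** of cluster $i$ in this part. We exclude four events. The constants in their probability bounds do not depend on $M$.

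1. *$p_0\ge\Lambda^{-2}$.* As $\nu_i(Q_0)\le1$, this forces $\nu(Q_0)\le\Lambda^2<R/\Lambda$. Level $0$ has $O(1)$ parts, so the probability is $O(1/\Lambda)$.

2. *$p_{h+1}>\Lambda^2p_h$ for some $h<L$.* Then $\nu_i(Q_h)<\nu_i(Q_{h+1})/\Lambda$ or $\nu(Q_{h+1})<\nu(Q_h)/\Lambda$. Sum these bounds over the intersecting pairs of parts of the two levels, and in the first case also over $i$. By Lemma 2(a), each alternative has mass $O(R/\Lambda)$ for fixed $h$. So the probability is $O(L/\Lambda)$.

3. *For some $h\le L$, the index $i$ is exceptional for $B_{Q_h}$ and $p_h<\Lambda^{-2}$.* In each part, this concerns a fraction $O(\Lambda^{-2}\log k)$ of the mass. So the probability is $O(L\Lambda^{-2}\log k)$.

4. *$p_L<1$ and $i$ is not exceptional for $B:=B_{Q_L}$.* Here $B$ meets two cells, so Lemma 2(b) gives $\operatorname{vol}B\lesssim k^{-12d}$. Hence $B$ lies in a slab of width $O(k^{-12})$, and $\lambda(B)\lesssim k^{-6}$ by (5). Now (6) gives $\nu_i(Q_L)\lesssim k^{1/3-3}$. By (8), the probability is $O(1/R)$.

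For large $M$, none of these events occurs with probability at least $1/2$. In that case $p_0<\Lambda^{-2}$, and the absence of events 3 and 4 gives $p_L\ge\Lambda^{-2}$. So some $h<L$ has $p_h<\Lambda^{-2}\le p_{h+1}$. At this level, $p_h\ge\Lambda^{-4}$ and $i$ is not exceptional.

In each part, at most $\Lambda^4$ clusters have a share of at least $\Lambda^{-4}$. Thus (6) yields
$$\frac R2\lesssim\sum_{h<L}\ \sum_{\substack{Q\text{ of level }h\\ \nu(Q)>0}}\Lambda^4k^{1/(m+1)}\big(\lambda(B_Q)+k^{-6}\big)^\alpha.$$
The inner sum has $O(k^b)$ terms by (8), and $\sum_Q\lambda(B_Q)=O(1)$ by Lemma 2(a). Hölder's inequality gives
$$R\lesssim L\Lambda^4\,k^{\frac1{m+1}+b(1-\alpha)}.$$
The exponent is $\frac{j+2}{2j+2}$ in Case I and $\frac3{m+1}$ in Case II. This proves (7).

Finally, intersections of $k-1$ halfspaces have finite VC dimension. By uniform convergence [15], there are samples $C_i$ from the $\mu_i$, of a common size and with distinct points, such that $|C_i\cap D|/|C_i|\le\mu_i(D)+1/k$ for all such intersections $D$. The samples lie in pairwise disjoint flats, so they are pairwise separable. The claim now follows from (7). ∎

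For fixed sites, the MEP-threshold of [3] is $\tau_{\rm MEP}=t/n$, where $t$ is the least prescribed bound on the number of margin error points for which the optimal soft power diagram has nonnegative margin. That diagram has at least $n-t$ points in the closed cells of their clusters. Using also the monotonicity of $\rho_d(k)$ in $d$, we obtain:

**Corollary 1.** *The clusterings of Theorem 1 satisfy $\tau_{\rm MEP}\ge1-O(k^{-\beta}\log^5k)$ for every choice of sites. Moreover,*
$$\rho_3(k)\lesssim k^{-1/4}\log^5k,\qquad\rho_d(k)\lesssim k^{-1+3/\lfloor\sqrt{d+1}\rfloor}\log^5k.$$

## 4 Power diagrams that retain many points

We turn to lower bounds. Throughout this chapter, $\mathcal C$ is pairwise separable and its clusters have equal size.

### 4.1 Arbitrary fixed dimension

We use the classical construction of cuttings by random sampling [11, §6.5]. Given $N$ hyperplanes in general position, a bounding simplex and $2\le r\le N$, there are at most $r$ of the hyperplanes with the following property. The bottom-vertex triangulation of their arrangement inside the bounding simplex has $O(r^d)$ simplices, and the interior of each meets $O(N\log r/r)$ of the $N$ hyperplanes.

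On each cell of the arrangement, this is a pulling triangulation. It is therefore regular [6, §4.3]: its simplices are the domains of linearity of a convex piecewise affine function.

**Theorem 2.** *For every fixed $d$, we have $\rho_d(k)=\Omega\big(k^{-1+1/(2d)}/\sqrt{\log k}\big)$.*

*Proof.* One cluster can always be retained, so we may assume that $k$ is large. Choose a strictly separating hyperplane for each pair of clusters, in general position. Apply the construction above with $r=\lfloor ck^{1/d}\rfloor$, where the constant $c$ is so small that there are at most $k$ simplices. After a small generic translation, all data points lie in the interiors of simplices.

The partition of the data by the cells of the arrangement is strictly separable. Indeed, if the selected hyperplanes are $\{g_a=0\}$, we can use the affine pieces of $\sum_a|g_a|$. By regularity and Lemma 1, the partition by simplices is strictly separable as well.

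A simplex that contains points of $q$ clusters is crossed by $\binom q2$ of the separating hyperplanes. Hence $q\le\Delta$ for an integer $\Delta=O(k\sqrt{\log r/r})$. Join each cluster to the simplices that contain one of its points. This bipartite graph has at most $k\Delta$ edges, so at least half of the clusters have degree at most $2\Delta$.

By König's edge coloring theorem, the edges at these clusters split into at most $2\Delta$ matchings. One matching accounts for at least $n/(4\Delta)$ points. Give each matched cluster the affine function of its simplex, and each other cluster a very negative constant. These points are then retained, so $\rho(\mathcal C)\ge1/(4\Delta)$. ∎

### 4.2 The plane

A family of intervals is **laminar** if any two are nested or have disjoint interiors. The following decomposition is similar in spirit to the emulators of Filtser and Le [8], whose treewidth and hop-diameter are doubly logarithmic.

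**Lemma 5.** *There are at most $2+2\log\log2k$ laminar families such that every interval with endpoints in $\{1,\dots,2k\}$ is a union of intervals, at most one from each family.*

*Proof.* For an integer $a$, let $a^{(u)}$ be the least multiple of $2^u$ that is at least $a$. For each integer $e$ with $0\le e\le\log\log2k$, let $\mathcal L_e$ consist of the intervals
$$[a^{(u)},a^{(u+2^e)}]\qquad(a\in\mathbb Z,\ u\in\{0,2^e,2\cdot2^e,\dots\}).$$
Such an interval has endpoints divisible by $2^u$, and it is a final segment of a dyadic interval of length $2^{u+2^e}$.

Two of them with the same $u$ are therefore nested or have disjoint interiors. If their parameters are $u<u'$, the first lies in a dyadic interval of length $2^{u'}$, while the second has endpoints divisible by $2^{u'}$. So $\mathcal L_e$ is laminar, and so is its mirror image $-\mathcal L_e$.

Given $[a,a']$, let $a^*$ be an integer in it that is divisible by the highest power $2^v$ of two. Then $v\le\log2k$. Also $a^*$ is the only multiple of $2^v$ in the interval, so $a^{(v)}=a^*$.

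Let $0=u_0<u_1<\dots<u_q=v$ be the partial sums of the binary expansion of $v$, largest summand first. The intervals $[a^{(u_l)},a^{(u_{l+1})}]$ belong to distinct families $\mathcal L_e$, and their union is $[a,a^*]$. The mirror families decompose $[a^*,a']$ in the same way. ∎

**Theorem 3.** *We have $\rho_2(k)\ge1/(10+10\log\log2k)$.*

*Proof.* Choose coordinates in which the data points have distinct abscissae. Enlarge the convex hulls by a small disk to obtain disjoint convex bodies $K_1,\dots,K_k$. We may assume that the abscissae of their $2k$ leftmost and rightmost points differ from each other and from those of the data.

*Trapezoids.* From each of these $2k$ extreme points, shoot vertical rays up and down. Mark the abscissa of each ray on the first other body it hits, if there is one. The at most $4k$ marks cut the horizontal range of $K_i$ into $m_i$ intervals, where $\sum_im_i\le5k$. Let $J_i$ be one of these intervals with the most points of $C_i$ over it. The total number of such points is at least
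$$\frac nk\sum_i\frac1{m_i}\ge\frac n5.$$

Over the interior of $J_i$, the bodies immediately above and below $K_i$ do not change, since a change would create a mark. Fix one strictly separating line for each pair of bodies. Let $T_i$ be the trapezoid over $J_i$ between the lines that separate $K_i$ from these two neighbors. For a missing neighbor, use a distant horizontal line. The chosen points of $C_i$ lie in $\operatorname{int}(T_i)$. The order of the bodies on each vertical line shows that the $T_i$ have disjoint interiors.

*Laminar ranges.* Number the $2k$ extreme abscissae from left to right and apply Lemma 5 to the $J_i$. One of the laminar families accounts for at least $n/(10+10\log\log2k)$ of the chosen points. Restrict each $T_i$ to its interval from this family, and discard it if no chosen point remains.

*Separation.* Consider any two or more of the remaining trapezoids. We claim that some line splits them into two nonempty groups without meeting their interiors. Let $T$ be one whose horizontal range $J$ is maximal under inclusion.

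If some range is not contained in $J$, then by laminarity a vertical line through an endpoint of $J$ will do. Otherwise every other trapezoid lies above or below $T$, and the line through the upper or the lower side of $T$ will do.

By induction and Lemma 1, the remaining points are strictly separable according to their clusters. Hence one power diagram retains them all. ∎

Our bounds identify the dimension in which a polynomial loss begins, and the limit of its exponent. They do not determine the exponent for any particular $d\ge3$: for large $d$, its distance from $1$ lies between $1/(2d)$ and about $3/\sqrt d$. We also do not know whether a constant fraction can always be retained in the plane.
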